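\documentclass[a4paper,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{remark}{Remark}
\newcommand{\crit}{{\rm Crt}}
\newcommand{\var}{{\rm Var}}
\newcommand\E{{\mathbb E}}
\newcommand\PP{{\mathbb P}}
\newcommand\R{{\mathbb R}}
\newcommand\z{{\mathbf z}}
\newcommand\cN{{\mathcal N}}
\newcommand\cT{{\mathcal T}}
\newcommand\cK{{\mathcal K}}
\newcommand\cR{{\mathcal R}}
\newcommand\cD{{\mathcal D}}
\newcommand\cE{{\mathcal E}}

\title{Sharp asymptotics for the mean number of critical points\\ with fixed index of isotropic Gaussian fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a centered stationary isotropic Gaussian field on $\R^d$, with $C^2$ paths, whose covariance function is the same for all $d$. For a fixed index $k$, Aza\"{\i}s and Delmas found the exponential rate, as $d\to\infty$, of the mean number of critical points with index $k$ under the level $v\sqrt{d+1}$. We compute this mean up to a factor $1+o(1)$ for every fixed $k$ and $v$, the Bargmann-Fock field included. Below a threshold level, the correction to the exponential term is a power of $d$. Above it, the correction also contains a factor $\exp(A\sqrt d+(2k-1)Bd^{1/4})$ with explicit $A,B>0$. Thus, where the complexity does not depend on $k$, each index still outnumbers the previous one in the mean. For intermediate volumes, the levels at which these means reach one form layers with width of order $d^{-1/4}$, in which saddles come before minima.
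\end{abstract}

\noindent\emph{Keywords:} Complexity, Critical points, Gaussian fields, GOE, High dimension.

\section{Introduction}

The subject of this paper is the mean number $\E(\crit^k_{u\downarrow}(T_d))$ of critical points with index $k$ and height less than $u=v\sqrt{d+1}$ in a Borel set $T_d\subset\R^d$. The field is centered, Gaussian, stationary, isotropic and $C^2$. Its covariance function and the index $k$ stay fixed while $d\to\infty$. Let $\kappa_d$ be the volume of the unit ball. Under the condition
\begin{equation}\label{e:vol}
d^{-1}\log(|T_d|/\kappa_d)\to V\in\R,
\end{equation}
the main theorem of Aza\"{\i}s and Delmas \cite{AD25} reads
$$
\E\big(\crit^k_{u\downarrow}(T_d)\big)=\exp\big(d\,\Theta_k^\star(V,v)+o(d)\big).
$$
The complexity $\Theta^\star_k$ does not depend on $k$ above a level $E_\star$, nor on $v$ above a level $E_{\star\star}\ge E_\star$. Its sign defines three regimes, separated by two critical volumes $V_c^1\le V_c^2$. It distinguishes the indexes only in the third one.

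We determine the term $o(d)$ up to $o(1)$, for all $k$ and $v$. For instance, let $T_d$ be a ball with radius $R$, let $\lambda_2,\lambda_4$ be the spectral moments and let $R_c=e\sqrt{3\lambda_2/\lambda_4}$. Without constraint on the level, we obtain
\begin{equation}\label{e:ball}
\E\big(\crit^k(T_d)\big)\sim C_k\Big(\frac R{R_c}\Big)^d d^{-\frac{25}{96}-\frac{k(k-1)}{16}}\exp\Big(\frac{4\sqrt2}{3}\sqrt d+\frac{2^{7/4}(2k-1)}{3}\,d^{1/4}\Big).
\end{equation}
Here $\sim$ means that the ratio tends to one, $\zeta$ is the Riemann function, and
\begin{equation}\label{e:gamma}
C_k=2^{\frac{137}{96}-\frac{19k(k-1)}{16}}\gamma_k\,e^{k(k-1)-2+\zeta'(-1)/2},\qquad \gamma_k:=(2\pi)^{-k/2}\prod_{j=1}^k\Gamma(j/2).
\end{equation}
Several facts invisible at the logarithmic scale follow. At the critical radius the mean number tends to infinity. For $v>E_\star$, the ratio of the means for the indexes $k+1$ and $k$ grows exponentially in $d^{1/4}$. Finally, the second regime $V_c^1<V<V_c^2$ also has a layered structure in the mean, whose order is opposite to that of the third regime.

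Logarithmic asymptotics with a prescribed index are given in \cite{ABAC} on the sphere and in \cite{AZ} for fields with isotropic increments. On the sphere, \cite{ABAC} also contains equivalents for the number of all critical points and for deep minima, and non-asymptotic bounds can be found in \cite{ADD}. The work closest to ours is that of Fyodorov and Nadal \cite{FN}. It treats $k=0$, without level and with a quadratic penalty. The terms in $\sqrt d$ and $d^{1/4}$ appear there, and our constant $C_0$ agrees with theirs. Their computation is formal: it uses the expansion of \cite{BEMN} (see also \cite{BG}), derived for macroscopic deviations of the largest GOE eigenvalue, at a bounded distance from the edge.

We need an equivalent of the density of the $(k+1)$th largest eigenvalue at such a distance. The soft edge limit is not sufficient, because finite size corrections change the constant. The recent preprint \cite{TWb} obtains the tails of the Tracy-Widom laws from a uniform expansion for an ensemble with a moving wall. So we claim no novelty for the case $k=0$ of Lemma \ref{l:in}, although we include its proof. For $k\ge1$, the tails of the limit laws were predicted in \cite{FW}, and moderate deviation bounds with the optimal constant in the exponent are proved in \cite{Bas} (for the second eigenvalue, as regards the lower tail). Our proof relies on loop equations \cite{Jo}, used through high moments as in \cite{BMP}, and on the log-concavity of ordered eigenvalues, emphasized in \cite{BKM}.

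The main result is Theorem \ref{t:main}. The layers are described in Corollary \ref{c:layers}.

\section{Assumptions, notations and background}

We keep the assumptions of \cite{AD25}. The centered Gaussian field $X$ has $C^2$ paths and covariance $\E(X(s)X(t))=\mathbf r(\|s-t\|^2)$. The function $\mathbf r$ is $C^2$, defines a covariance in every dimension and satisfies $\mathbf r(0)=1$. We put $\lambda_2=-2\mathbf r'(0)$, $\lambda_4=12\mathbf r''(0)$ and suppose $\lambda_2>0$. Then $\lambda_4\ge3\lambda_2^2$, with equality only for the Bargmann-Fock field. Set
$$
\varrho:=\sqrt{3\lambda_2^2/\lambda_4}\in(0,1],\qquad \sigma:=\sqrt{1-\varrho^2},\qquad E_\star:=-\varrho-1/\varrho,\qquad E_{\star\star}:=-2\varrho .
$$
We write $\crit^k(T)$ for the number of $t\in T$ such that $X'(t)=0$ and $X''(t)$ has $k$ negative eigenvalues. Adding the constraint $X(t)<u$ defines $\crit^k_{u\downarrow}(T)$.

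The ordered eigenvalues $L_1<\dots<L_n$ of an $n$-GOE matrix have the density
\begin{equation}\label{e:goe}
Z_n^{-1}\Delta(x)e^{-\|x\|^2/2},\qquad \Delta(x):=\prod_{i<j}(x_j-x_i)_+,\qquad Z_n=2^{n/2}\prod_{j=1}^n\Gamma(j/2).
\end{equation}
By Stirling's formula, for fixed $j$,
\begin{equation}\label{e:stirling}
Z_n/Z_{n+j}\sim(2\sqrt\pi)^{-j}(n/2)^{-j(j-1)/4}e^{jw_n},\qquad w_n:=\tfrac n2-\tfrac n2\log\tfrac n2 .
\end{equation}
Let $r:=\sqrt{2n}$ be the edge of the spectrum and $\cN_n(a)$ the number of eigenvalues above $a$. Let $\Lambda:=L_{n-k}$, with density $f_{n,k}$. Since $\Lambda$ has the law of $-L_{k+1}$, \cite[Proposition 4]{AD22}, as recalled in \cite{AD25}, takes the following form.

\begin{proposition}\label{p:KR}
Let $n=d+1$ and $A_d(T):=\sqrt2\,|T|\,\pi^{-n/2}\Gamma(n/2)\big(\lambda_4/(3\lambda_2)\big)^{d/2}$. Then $\E(\crit^k(T))=A_d(T)\,\E(e^{-\Lambda^2/2})$ and
\begin{equation}\label{e:KR}
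\E\big(\crit^k_{u\downarrow}(T)\big)=A_d(T)\,\E\Big[e^{-\Lambda^2/2}\,\Phi\Big(\frac{u+\sqrt2\varrho\Lambda}{\sigma}\Big)\Big],
\end{equation}
where $\Phi$ is the standard normal distribution function. When $\sigma=0$, the last factor is $\mathbf 1_{u+\sqrt2\Lambda\ge0}$.
\end{proposition}

Note that
\begin{equation}\label{e:Ad}
A_d(T)\sim\frac2{\sqrt{\pi d}}\,\frac{|T|}{\kappa_d}\Big(\frac{\lambda_4}{3\lambda_2}\Big)^{d/2}.
\end{equation}
We shall use the following known facts.

\medskip\noindent\textbf{(A) Log-concavity.} The density \eqref{e:goe} is log-concave. Marginals of log-concave functions are log-concave \cite{BL}, so $f_{n,k}$ and the distribution function of $\Lambda$ are log-concave. If log-concave functions on $\R^j$ converge a.e. to a function with finite nonzero integral, then their integrals converge \cite[Lemma 3.2]{AKM}, and so they converge in $L^1$. Laplace's method therefore needs no tail estimate for such integrands. Recall also that if differentiable concave functions converge on an open interval to a differentiable function, their derivatives converge locally uniformly.

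\medskip\noindent\textbf{(B) Brascamp-Lieb inequality} \cite{BL}. If a probability density is the product of $e^{-\|x\|^2/2}$ and a log-concave function, then $\var(G)\le\E\|\nabla G\|^2$ under this density.

\medskip\noindent\textbf{(C) Association.} Since $(s,t)\mapsto(t-s)_+$ is totally positive of order two, \eqref{e:goe} is an MTP$_2$ density. Hence \cite{KR}, reweighting it by a nonnegative nonincreasing function can only decrease the mean of a nonnegative nondecreasing function.

\medskip\noindent\textbf{(D) Counting function.} For independent matrices, $\lfloor(\cN_n(a)+\cN_{n+1}(a))/2\rfloor$ is distributed as the number of eigenvalues above $a$ of an $n$-GUE matrix with the same edge $r$ \cite{FR}. This number has the law of a sum of independent Bernoulli variables \cite{HKPV}. Its mean $\mu$ is given by the semicircle law up to a uniformly bounded error \cite{GT}. The $L^p$ norm of such a sum is at most $\mu+p$. So, with a universal constant $C$,
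\begin{equation}\label{e:count}
\|\cN_n(r-y)\|_p\le C\big(p+\sqrt r\,y^{3/2}\big),\qquad y\ge0,\quad p=1,2,\dots
\end{equation}

\noindent\textbf{(E) Soft edge.} The variable $\sqrt2n^{1/6}(\Lambda-r)$ converges in law to a variable $\cT_k$. Its distribution function, expressed through solutions of the Painlev\'e II equation, is real analytic \cite{TW,Di}. As $s\to+\infty$, we have $\PP(\cT_0>s)=O(e^{-2s^{3/2}/3})$ and, by \cite[(18) and (22)]{BBD},
\begin{equation}\label{e:BBD}
\PP(\cT_0\le-s)\sim2^{-11/48}e^{\zeta'(-1)/2}s^{-1/16}\exp\Big(-\frac{s^3}{24}-\frac{s^{3/2}}{3\sqrt2}\Big).
\end{equation}
By (A), the densities converge locally uniformly to the density $g_k$ of $\cT_k$. Being analytic and log-concave, $g_k$ is positive. Moreover $\cT_k$ has all exponential moments. Indeed, its right tail is at most that of $\cT_0$. For the left tail, the Bernoulli sum in (D) is at most $k$ with probability at most $e^{k-\mu/2}$, which gives $\PP(\cT_k\le-s)^2\le Ce^{-s^{3/2}/C}$.

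\medskip\noindent\textbf{(F) Linear statistics.} Fix $x_0>\sqrt2$. Let $\mathcal B$ be the Banach space of real Lipschitz functions which agree on $(-x_0,x_0)$ with a bounded holomorphic function on the disc $|z|<x_0$. Its norm is the Lipschitz constant plus the supremum on the disc. For $g\in\mathcal B$, write $g(\sqrt2\cos t)=\sum_{j\ge0}a_j\cos jt$ and
$$
\Sigma_n(g):=\sum_ig(L_i/\sqrt n)-\frac n\pi\int_{-\sqrt2}^{\sqrt2}g(x)\sqrt{2-x^2}\,dx .
$$
Then $\Sigma_n(g)$ is asymptotically normal with mean $\frac12\sum_{j\ge1}a_{2j}$ and variance $\frac12\sum_{j\ge1}ja_j^2$ \cite{Jo,BY}. By Gaussian concentration, $\Sigma_n(g)-\E\Sigma_n(g)$ is subgaussian with parameter $O(\|g\|)$. So the means converge, and $|\E\Sigma_n(g)|\le C\|g\|$ by the Banach-Steinhaus theorem. Consequently, if $h_n\to g$ in $\mathcal B$, then $\Sigma_n(h_n)$ has the same limit law and $e^{\Sigma_n(h_n)}$ is bounded in $L^2$.

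\section{Sharp asymptotics}

Depending on $v$, the expectation in \eqref{e:KR} is carried by values of $\Lambda$ inside the spectrum, at its edge, or outside. We first obtain equivalents of $f_{n,k}$ inside and outside (Lemmas \ref{l:in} and \ref{l:out}). They take the place of the large deviation principle used in \cite{AD25}.

\subsection{The GOE with a wall}

Fix $k\ge0$ and $c_1>0$. For $0<c\le c_1$ and ${\rm Re}\,w>0$ put
$$
a:=\sqrt{2n+c^2}-2c,\quad b:=2(a+c),\quad N:=\sqrt{bc^3},\quad q(w):=\sqrt{1+b/w},\quad Y_0(w):=(w-c)q(w).
$$
Then $c\le r-a\le2c$, $b\sim2r$ and
\begin{equation}\label{e:curve}
wY_0(w)^2=w\big((w+a)^2-2n\big)+bc^2 .
\end{equation}
We suppose that $n$ is large and $N\ge1$. For $\z\in[c/2,\infty)^k$, let $\E_\z$ denote the expectation for the probability density on $(0,\infty)^n$ proportional to
$$
\Delta(x)\prod_{i=1}^n\Big(e^{-(x_i-a)^2/2}\prod_{j=1}^k(z_j+x_i)\Big).
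$$
When $k=0$ we write $\E_\emptyset$. In that case the $a-x_i$ are the GOE eigenvalues conditioned to lie below $a$. Constants $C$ never depend on $n$, $c$ or $\z$. Define
$$
S(w):=\sum_i\frac1{w+x_i},\qquad S_2(w,z):=\sum_i\frac1{(w+x_i)(z+x_i)},\qquad Y(w):=w+a-S(w),
$$
$$
D:=Y_0-Y,\qquad B(w):=w\Big(Y(w)^2-Y_0(w)^2-S'(w)-2\sum_jS_2(w,z_j)\Big).
$$

We integrate by parts along the vector field $\sum_ih(x_i)\partial_i$ with $h(x)=x/(w+x)$. There is no boundary term, because $h(0)=0$ and the density vanishes when two points meet. We have
$$
\sum_ih'(x_i)+\sum_{i<j}\frac{h(x_i)-h(x_j)}{x_i-x_j}=\frac w2\big(S(w)^2-S'(w)\big),\qquad \sum_i\frac{h(x_i)}{z+x_i}=S(z)-wS_2(w,z),
$$
and $\sum_ih(x_i)(x_i-a)=\sum_i(x_i-a)-nw+w(w+a)S(w)$. With \eqref{e:curve} this gives, for $G$ bounded with bounded derivatives,
\begin{equation}\label{e:loop}
\E_\z\big[(B(w)-K)G\big]=-2\,\E_\z\sum_i\frac{x_i\,\partial_iG}{w+x_i},\qquad K:=2\sum_i(x_i-a)-bc^2-2\sum_jS(z_j).
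\end{equation}
As $K$ does not depend on $w$, we deduce
\begin{equation}\label{e:loop2}
\E_\z\big[(B(w)-B(c))G\big]=2\,\E_\z[\cD_wG],\qquad \cD_w:=\sum_i\frac{(w-c)x_i}{(w+x_i)(c+x_i)}\,\partial_i .
\end{equation}
For any of the functions $F=S,Y,Y_0,D,B$, we set $\hat F(\tau):=cF(c\tau)$. In particular
\begin{equation}\label{e:Y0}
\hat Y_0(\tau)=N\psi(\tau)\sqrt{1+\tau c/b},\qquad\psi(\tau):=\frac{\tau-1}{\sqrt\tau},\qquad \frac cb=\frac{c^4}{N^2},
\end{equation}
and $c/b\to0$ uniformly as $n\to\infty$.

\begin{lemma}\label{l:rigid}
For every compact subset $\cK$ of $\mathbb H:=\{{\rm Re}\,\tau>0\}$ and every $p\ge1$, we have $\E_\z\sup_\cK|\hat D|^p\le C$. The same bound holds for each derivative of $\hat D$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:rigid}]
a) \emph{A priori bound.} Let $\xi_i=x_i/c$ and $Q:=\sum_i(1+\xi_i)^{-2}$. The points $a-x_i$ follow the law \eqref{e:goe} reweighted by a nonincreasing function. In terms of these points, $Q$ is the nondecreasing function $\int_0^\infty2(1+t)^{-3}\cN_n(a-ct)\,dt$. By (C) and \eqref{e:count}, $\|Q\|_p\le C(p+N)$ with $C$ independent of $p$. Taking $p=\lceil N\rceil$, we find $C'$ such that
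\begin{equation}\label{e:Q}
\PP_\z(Q>C'N)\le e^{-N}.
\end{equation}

b) \emph{An approximate quadratic equation.} Let $\cR:=N+Q+|\hat Y(1)|$, which is a bounded variable for given $n$ and $c$. Locally uniformly in $\tau\in\mathbb H$, the quantities $\hat S'(\tau)$ and $c^2S_2(c\tau,z_j)$ are $O(Q)$. Since $\hat Y'=c^2-\hat S'$ and $c^2\le N$, we have $\hat Y=O(\cR)$. It follows that $H:=\hat B(\tau)-\hat B(1)$ satisfies $|\partial H/\partial\xi_i|\le C\cR(1+\xi_i)^{-2}$. Hence $\cD_{c\tau}H$ and $\cD_{c\tau}\bar H$ are $O(\cR^2/c)$. With $G=\bar H|H|^{2p-2}$, $p$ an integer, \eqref{e:loop2} yields
$$
\E_\z|H|^{2p}=2c\,\E_\z[\cD_{c\tau}G]\le C\,\E_\z\big[\cR^2|H|^{2p-2}\big],\qquad\text{so}\qquad\|H\|_{2p}\le C\|\cR\|_{2p}.
$$
The holomorphic function
$$
U(\tau):=\tau\big(\hat Y(\tau)^2-\hat Y_0(\tau)^2\big)-\hat Y(1)^2
$$
differs from $H$ by $O(Q)$. Let $U^*:=\sup_{\cK'}|U|$, where $\cK'\subset\mathbb H$ is any compact set containing the disc $|\tau-1|\le1/2$. By Cauchy's formula, $\|U^*\|_{2p}\le C\|\cR\|_{2p}$. Next,
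\begin{equation}\label{e:U1}
U'(1)=\hat Y(1)\big(\hat Y(1)+2\hat Y'(1)\big),\qquad0<\hat Y'(1)\le N+Q,
\end{equation}
and therefore, with a universal constant,
\begin{equation}\label{e:R}
\cR\le3(N+Q)+C\sqrt{U^*}.
\end{equation}
Thus $\|\cR\|_{2p}\le C(N+\|\cR\|_{2p}^{1/2})$. So $\cR$ and $U^*$ are $O(N)$ in every $L^p$.

c) \emph{Stability.} We may suppose that $\cK$ is a closed disc with $1$ in its interior. Let $\varepsilon>0$. We claim that there are $\delta\in(0,1)$ and $\cK'\supset\cK$ such that, for large $n$, the conditions $Q\le C'N$ and $U^*\le\delta N^2$ imply $\sup_\cK|\hat Y/N-\psi|\le\varepsilon$.

If not, take counterexamples with $\delta\to0$, $\cK'\uparrow\mathbb H$ and $n\to\infty$. By \eqref{e:R}, the functions $\hat Y/N$ are locally bounded. A subsequence converges to a function $\chi$, holomorphic on $\mathbb H$, real and nondecreasing on $(0,\infty)$, such that
$$
\tau\chi(\tau)^2=(\tau-1)^2+\chi(1)^2 .
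$$
If $\chi(1)\ne0$, the right side has simple zeros at $1\pm i\chi(1)\in\mathbb H$, which is impossible for the left side. So $\chi=\pm\psi$, and $\chi=\psi$ by monotonicity. This proves the claim.

For $\varepsilon$ small, the two conditions then give $|\hat Y+\hat Y_0|\ge N/C$ on $\partial\cK$ and $\hat Y(1)+2\hat Y'(1)\ge N$. By \eqref{e:U1}, $\hat Y(1)^2\le C(U^*/N)^2\le CU^*$. The definition of $U$ now shows that $|\hat D|\le CU^*/N$ on $\partial\cK$, hence on $\cK$. If instead $Q\le C'N$ and $U^*>\delta N^2$, then $|\hat D|\le C\cR\le CU^*/N$ by \eqref{e:R}. In all cases
$$
\sup_\cK|\hat D|\le CU^*/N+C\cR\,\mathbf 1_{Q>C'N}.
$$
We conclude by b) and \eqref{e:Q}. Cauchy's formula gives the bound for the derivatives.
\end{proof}

We now measure the interaction with $k$ eigenvalues located at $a+z_1,\dots,a+z_k$. Let $W$ be the primitive of $Y_0$ such that $W(z)-(z+a)^2/2+n\log z\to0$ as $z\to+\infty$. Writing $z=b(t-1)^2/(4t)$ with $t\ge1$ and using $n=b^2/8+bc/2$, we get
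$$
W(z)=\frac{b^2}{16}+\frac{c^2}2-n\log\frac{bt}4+\frac{b^2}{32}(t^2-t^{-2})-\frac{bc}4(t-t^{-1}).
$$
At $t=1$, since $b=2(\sqrt{r^2+c^2}-c)$, this gives $W(0)=w_n+c^2+o(1)$. Hence
\begin{equation}\label{e:Wc}
W(c)=W(0)+\int_0^cY_0(z)\,dz=w_n+c^2-\tfrac43N+o(1).
\end{equation}
Define $\cE(\z)$ by
$$
\prod_je^{-(a+z_j)^2/2}\;\E_\emptyset\prod_{i,j}(z_j+x_i)=\exp\Big(\cE(\z)-\sum_jW(z_j)\Big).
$$
Then
\begin{equation}\label{e:dE}
\partial\cE/\partial z_j=\E_\z D(z_j)\qquad\text{and}\qquad\lim_{z\to+\infty}\cE(z,\dots,z)=0 .
\end{equation}

\begin{lemma}\label{l:char}
Suppose that $c$ tends to a positive limit as $n\to\infty$, and let $q_c:=q(c)$. Then
$$
\cE(c,\dots,c)=k(k-1)\log(q_c/4)+\tfrac k2\log q_c+o(1).
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:char}]
Here $N$, $\sqrt b$ and $q_c$ are all of order $n^{1/4}$, and constants may depend on the limit of $c$. Write $\E_z$ for $\E_{(z,\dots,z)}$. By \eqref{e:dE}, $\cE(c,\dots,c)=-k\int_c^\infty\E_zD(z)\,dz$.

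a) \emph{Bounds for $z\ge2c$.} As in step a) of the previous proof, (C) and \eqref{e:count} give
$$
\E_z\sum_i(w+x_i)^{-j}\le CNw^{3/2-j},\qquad w\ge c,\quad j=2,3,4 .
$$
By (B), $\var_z\,Y(w)\le CNw^{-5/2}$. Since $|q(w)-1|\le\sqrt{b/|w|}$ on $\mathbb H$, Cauchy's formula gives $|Y_0''(w)|\le CNw^{-3/2}$. Hence $|\E_zD''(w)|\le CNw^{-3/2}$.

By \eqref{e:loop2} and Lemma \ref{l:rigid}, $\E_zB(w)=\E_zB(c)=O(N)$. So, for $w\in[z,z+c]$,
$$
\big|(\E_zY(w))^2-Y_0(w)^2\big|\le CNz^{-1/2}.
$$
Now $Y_0(w)\ge N\sqrt z/C$ and, as $Y$ is increasing, $\E_zY(w)\ge\E_zY(2c)=Y_0(2c)+O(1)>0$. Therefore $|\E_zD(w)|\le C/z$ on $[z,z+c]$. Taylor's formula on this interval and the variance bound then give
\begin{equation}\label{e:dom}
|\E_zD(z)|\le C/z,\qquad|\E_zD'(z)|+\E_z\big[D(z)^2\big]\le CN/z .
\end{equation}

b) \emph{Main term.} Write $q=q(z)$. We have $-S'(c)=q_c-1-D'(c)$ and $S_2(c,z)=q-1-\frac{D(z)-D(c)}{z-c}$. By Lemma \ref{l:rigid} and \eqref{e:dom}, uniformly in $z>c$,
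$$
\E_zB(c)=c\big(q_c-1-2k(q-1)\big)+O(1).
$$
On the other hand $S_2(z,z)=-S'(z)$, so that
$$
B(z)/z=-2Y_0D+D^2+(2k-1)\big(1-q-(z-c)q'+D'\big).
$$
We solve the equation $\E_zB(z)=\E_zB(c)$ for $\E_zD(z)$. From $z=b/(q^2-1)$ we get the identity $\frac{z(q-1)-c(q_c-1)}{z-c}=\frac{(q-1)(q_c-1)}{q+q_c}$, and thus
$$
\E_zD(z)=m(z)+\frac{\E_z[D(z)^2+(2k-1)D'(z)]+O(1/z)}{2Y_0(z)},
$$
where
$$
m(z):=\Big(\frac12-k\Big)\frac{q'}q-k\,\frac{q-1}{zq}+\frac{(q-1)(q_c-1)}{2zq(q+q_c)} .
$$
By Lemma \ref{l:rigid}, the difference $\E_zD(z)-m(z)$ tends to zero when $z/c>1$ is fixed. It is bounded on $[c,2c]$, because both terms are. It is $O(z^{-3/2})$ on $[2c,\infty)$ by \eqref{e:dom}. So its integral tends to zero by dominated convergence. Finally $dz/z=-2q\,dq/(q^2-1)$ gives
$$
\int_c^\infty m(z)\,dz=\Big(k-\frac12\Big)\log q_c-2k\log\frac{q_c+1}2+\log\frac{(q_c+1)^2}{4q_c},
$$
which equals $(1-k)\log(q_c/4)-\frac12\log q_c+o(1)$.
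\end{proof}

\subsection{Density of the $(k+1)$th eigenvalue}

\begin{lemma}\label{l:in}
Let $k$ be fixed and $\omega:=\sqrt{ry^3}$. Locally uniformly in $y\in(0,\infty)$, as $n\to\infty$,
\begin{equation}\label{e:in}
\PP(\Lambda\le r-y)\sim\frac{2^{-1/4}e^{\zeta'(-1)/2}\,\gamma_k}{\omega^{1/24}(8\omega)^{k(k-1)/4}}\exp\Big(-\frac{\omega^2}{12}+\frac{2k-1}3\,\omega+\frac{y^2}8+\frac{y^4}{64}\Big)
\end{equation}
and $f_{n,k}(r-y)\sim\frac14ry^2\,\PP(\Lambda\le r-y)$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:in}]
Choose $c$ so that $a=r-y$. For bounded $y>0$,
\begin{equation}\label{e:cy}
c=\frac y2+\frac{y^2}{16r}+O\Big(\frac{y^3}{r^2}\Big),\qquad b=2r-y+O\Big(\frac{y^2}r\Big),\qquad N=\frac\omega2\Big(1+O\Big(\frac yr\Big)\Big).
\end{equation}

\emph{First case: $k=0$.} Let $F_n(a):=\PP(L_n\le a)$. In this part $y$ may be small, provided that $N\ge1$. By \eqref{e:loop} with $G=1$ and $w=c$,
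\begin{equation}\label{e:dF}
(\log F_n)'(a)=\E_\emptyset\sum_i(x_i-a)=\frac{bc^2}2+\frac{\E_\emptyset\hat B(1)}{2c}.
\end{equation}
We have $\hat B=\tau(-2\hat Y_0\hat D+\hat D^2+\hat Y_0'-c^2-\hat D')$. Let $O(1)$ denote a quantity bounded in every $L^p$. By \eqref{e:Y0} and Lemma \ref{l:rigid}, on the circle $|\tau-1|=1/2$,
$$
\hat B(\tau)-\hat B(1)=-2N\tau\psi(\tau)\big(\hat D(\tau)-\mu(\tau)\big)+O(1),\qquad\mu(\tau):=\frac{\tau\psi'-1}{2\tau\psi}=\frac{\sqrt\tau-1}{4\tau(\sqrt\tau+1)} .
$$
Equation \eqref{e:loop2} with $G=1$ gives $\E_\emptyset\hat D=\mu+O(1/N)$ on this circle. By Cauchy's formula, $\E_\emptyset\hat D'(1)=\mu'(1)+O(1/N)=\frac1{16}+O(1/N)$.

Next take $G=\hat D(1)$, for which
$$
c\,\cD_{c\tau}G=-(\tau-1)\sum_i\frac{\xi_i}{(\tau+\xi_i)(1+\xi_i)^3}.
$$
This sum is the divided difference at $(\tau,1,1,1)$ of the function $t\hat S(t)=c^2t^2+cat-t\hat Y_0(t)+t\hat D(t)$. So it equals $N/(2(\sqrt\tau+1)^2)+O(1)$, and \eqref{e:loop2} gives
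$$
\E_\emptyset\big[(\hat D(\tau)-\mu(\tau))\hat D(1)\big]=\frac1{2\sqrt\tau(\sqrt\tau+1)^2}+O(1/N).
$$
By the maximum principle this also holds at $\tau=1$, so $\E_\emptyset[\hat D(1)^2]=\frac18+O(1/N)$. Hence $\E_\emptyset\hat B(1)=N-c^2+\frac1{16}+O(1/N)$. By \eqref{e:cy} and \eqref{e:dF},
$$
-\frac{d}{dy}\log F_n(r-y)=\frac{ry^2}4+\frac{\sqrt{ry}}2+\frac1{16y}-\frac y4-\frac{y^3}{16}+O\big(r^{-1/2}y^{-5/2}\big).
$$
Let $s:=\sqrt2n^{1/6}y$, so that $s^3=2\omega^2$. We have shown that the logarithm of the ratio of the two sides of \eqref{e:in} has derivative $O(r^{-1/2}y^{-5/2})$. It therefore varies by $O(s_0^{-3/2})$ over the range $s\ge s_0\ge3$, $y$ bounded. At $s=s_0$ it converges as $n\to\infty$ by (E), and by \eqref{e:BBD} its limit tends to zero as $s_0\to\infty$. This proves \eqref{e:in} for $k=0$.

\medskip
\emph{Second case: $k\ge1$.} It is enough to consider a sequence of values of $y$ with a positive limit. By \eqref{e:goe},
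$$
\PP\big(\cN_{n+k}(a)=k\big)=\frac{Z_n}{Z_{n+k}}F_n(a)\int_{(0,\infty)^k}\Delta(\z)\exp\Big(\cE(\z)-\sum_jW(z_j)\Big)d\z .
$$
The integrand is log-concave, being a marginal of the restriction of a GOE density to a convex set. Put $z_j=c+t_j/\sqrt{q_c}$. For fixed $t_j$ we have $W(z_j)-W(c)\to t_j^2/2$. Moreover $\cE(\z)-\cE(c,\dots,c)\to0$ by \eqref{e:dE} and Lemma \ref{l:rigid}. By (A) and Lemma \ref{l:char}, the integral is equivalent to
$$
Z_k\,q_c^{-k(k+1)/4}\,(q_c/4)^{k(k-1)}\,q_c^{k/2}\,e^{-kW(c)} .
$$
We have $(2\sqrt\pi)^{-k}Z_k=\gamma_k$ and $(n/2)^{-1}(q_c/4)^4q_c^{-1}\sim(16N)^{-1}$. So \eqref{e:stirling}, \eqref{e:Wc} and \eqref{e:cy} yield
$$
\PP\big(\cN_{n+k}(a)=k\big)\sim\gamma_k\,(8\omega)^{-k(k-1)/4}e^{2k\omega/3}\,e^{-ky^2/4}F_n(a).
$$
Replacing $n$ by $n+k$ with $a$ fixed adds $k/r+O(r^{-3})$ to both $r$ and $y$. This adds $o(1)$ to $\omega$ and $ky^2/4+o(1)$ to $\omega^2/12$. The first case therefore gives $F_{n+k}(a)\sim e^{-ky^2/4}F_n(a)$. Renaming $n+k$ as $n$, we obtain
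$$
\PP\big(\cN_n(a)=k\big)\sim\gamma_k\,(8\omega)^{-k(k-1)/4}e^{2k\omega/3}F_n(a).
$$
In $\PP(\Lambda\le a)=\sum_{j\le k}\PP(\cN_n(a)=j)$ the last term dominates, and \eqref{e:in} follows.

Finally, for every $k\ge0$, the concave functions $y\mapsto r^{-1}\log\PP(\Lambda\le r-y)$ converge to $-y^3/12$. The convergence of their derivatives is the statement on the density.
\end{proof}

For $x=\sqrt2\cosh\phi$ with $\phi>0$, we set $I(x):=\int_{\sqrt2}^x\sqrt{t^2-2}\,dt$ and
$$
\beta_k(x):=2^{1+(k+1)^2/2}\,\gamma_k\gamma_{k+3}\,(2\sinh\phi)^{1-3(k+1)^2/2}\,e^{-(k+1)\phi/2}.
$$
The case $k=0$ of the next lemma is known \cite{BN}.

\begin{lemma}\label{l:out}
For fixed $k$, locally uniformly in $x>\sqrt2$,
$$
f_{n,k}(x\sqrt n)\sim\beta_k(x)\,n^{-k(k+2)/2}e^{-n(k+1)I(x)} .
$$
\end{lemma}

\begin{proof}[Proof of Lemma \ref{l:out}]
Let $x$ converge to a limit larger than some $x_0>\sqrt2$. In this proof $a=x\sqrt n$, $\ell=k+1$, $m=n-\ell$, $z_0=0$, and the $L_i$ are the eigenvalues of an $m$-GOE matrix. By \eqref{e:goe},
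$$
f_{n,k}(a)=\frac{Z_m}{Z_n}\int\Delta(z_0,\dots,z_k)\,\E\Big[\mathbf 1_{L_m<a}\prod_{j=0}^k\Big(e^{-(a+z_j)^2/2}\prod_{i=1}^m(a+z_j-L_i)\Big)\Big]dz_1\cdots dz_k .
$$
The integrand is log-concave. Put $z_j=t_j/\sqrt{a^2-2n}$ with fixed $t_j\ge0$. Let $h_m$ be equal to $\sum_j\log((a+z_j)/\sqrt m-\cdot)$ on $[-x_0,x_0]$ and extended by its tangent lines. The logarithmic potential of the semicircle law shows that, when all the $|L_i|$ are less than $x_0\sqrt m$, the quantity in square brackets equals
$$
\exp\Big(\Sigma_m(h_m)-\ell w_m-m\sum_jI\big((a+z_j)/\sqrt m\big)\Big).
$$
This event has probability tending to one. Outside it, the last expression is an upper bound by concavity of the logarithm.

The coefficients in (F) of $\log(x-\cdot)$ are $a_j=-2e^{-j\phi}/j$ for $j\ge1$. Therefore $\E e^{\Sigma_m(h_m)}\sim(1-e^{-2\phi})^{\ell/2-\ell^2}$, and the exceptional event is negligible by the $L^2$ bound. Moreover
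$$
mI\big((a+z_j)/\sqrt m\big)=nI(x)+\ell\phi+t_j+o(1).
$$
By (A) and \eqref{e:stirling},
$$
f_{n,k}(a)\sim(2\sqrt\pi)^{-\ell}J_k\,(n/2)^{-k\ell/4}(a^2-2n)^{-k(k+3)/4}(1-e^{-2\phi})^{\ell/2-\ell^2}e^{-\ell^2\phi-n\ell I(x)},
$$
where, by the Laguerre form of Selberg's integral,
$$
J_k:=\int\Delta(0,t_1,\dots,t_k)e^{-\sum t_j}dt=\prod_{j=1}^k\frac{\Gamma(\frac j2)\Gamma(\frac{j+3}2)}{\sqrt\pi}=2^{3/2}(2\sqrt\pi)^\ell\gamma_k\gamma_{k+3}.
$$
It remains to substitute $a^2-2n=(n/2)(2\sinh\phi)^2$ and $1-e^{-2\phi}=2e^{-\phi}\sinh\phi$.
\end{proof}

\subsection{Main result}

From now on $n=d+1$ and $u=v\sqrt n$. With $\gamma_k$ as in \eqref{e:gamma}, define for $\theta>0$ and $\omega=(128\,n\,\theta^3)^{1/4}$
$$
M_{n,k}(\theta):=2^{-5/4}\sqrt\pi\,\gamma_k\,\frac{\omega^{23/24}}{(8\omega)^{k(k-1)/4}}\exp\Big(\frac{\omega^2}6+\frac{2k-1}3\,\omega+\frac{(2k-1)^2}4+\frac{\zeta'(-1)}2\Big).
$$
When $\lambda_4>3\lambda_2^2$ we also set
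\begin{equation}\label{e:theta}
\alpha:=\frac\varrho\sigma,\qquad\eta:=\frac{E_{\star\star}-v}\sigma,\qquad\theta:=\frac{v-E_\star}{E_{\star\star}-E_\star}=1-\alpha\eta,
\end{equation}
$$
\Psi(x):=\frac{x^2}2+\frac{(v+\sqrt2\varrho x)^2}{2\sigma^2}+(k+1)I(x),\qquad x\ge\sqrt2 .
$$
The function $\Psi$ is strictly convex and $\Psi'(\sqrt2)=\sqrt2\,\theta$. So, for $v<E_\star$, it has a unique minimizer $x_*>\sqrt2$. The equation $\Psi'(x_*)=0$ forces $v+\sqrt2\varrho x_*<0$. The point $-x_*$ is the explicit root $x_{k,v}$ of \cite{AD25}.

\begin{theorem}\label{t:main}
Let $X$ satisfy the assumptions of Section 2, let $k\ge0$ be fixed, and let $T_d\subset\R^d$ be Borel sets with finite positive volume. Write $A_d=A_d(T_d)$ and $\mathcal C_k(u):=\E(\crit^k_{u\downarrow}(T_d))$. As $d\to\infty$,
\begin{equation}\label{e:total}
\E\big(\crit^k(T_d)\big)\sim A_d\,e^{-n-5/4}M_{n,k}(1),
\end{equation}
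and $\mathcal C_k(u)$ has the same equivalent when $v>E_{\star\star}$.

\smallskip\noindent Suppose that $\lambda_4>3\lambda_2^2$, and let $t\in\R$ be fixed.
\begin{itemize}
\item[a.] If $u=E_{\star\star}(\sqrt n-\sqrt2)+\sigma t$, which covers $v=E_{\star\star}$, then $\mathcal C_k(u)\sim\Phi(t)\,\E(\crit^k(T_d))$.
\item[b.] Locally uniformly in $v\in(E_\star,E_{\star\star})$,
$$
\mathcal C_k(u)\sim A_d\,\frac{e^{-n(1+\eta^2/2)}}{\eta\sqrt{2\pi n}}\;e^{\theta^2/4-3\theta/2-4\alpha^2\theta}\,M_{n,k}(\theta).
$$
\item[c.] If $\theta=tn^{-1/3}$, which covers $v=E_\star$, then
$$
\mathcal C_k(u)\sim A_d\,\frac{e^{-n(1+\eta^2/2)}}{\eta\sqrt{2\pi n}}\;\E\big(e^{-t\cT_k}\big).
$$
\item[d.] Locally uniformly in $v<E_\star$,
$$
\mathcal C_k(u)\sim A_d\,\frac{\sigma\,\beta_k(x_*)}{|v+\sqrt2\varrho x_*|\sqrt{\Psi''(x_*)}}\;n^{-(k+1)^2/2}e^{-n\Psi(x_*)} .
$$
\end{itemize}
Suppose that $\lambda_4=3\lambda_2^2$ (Bargmann-Fock field), so that $E_\star=E_{\star\star}=-2$.
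\begin{itemize}
\item[e.] If $u=-2(\sqrt n-\sqrt2)+(2/n)^{1/4}t$ with $t$ fixed, then $\mathcal C_k(u)\sim\Phi\big(t-\frac{2k-1}{\sqrt2}\big)\E(\crit^k(T_d))$.
\item[f.] If $v=-2$, then $\mathcal C_k(u)\sim A_d\,g_k(0)\,n^{-1/3}e^{-n}$.
\item[g.] Locally uniformly in $v<-2$, with $x=-v/\sqrt2$,
$$
\mathcal C_k(u)\sim A_d\,\frac{\beta_k(x)}{x+(k+1)\sqrt{x^2-2}}\;n^{-(k+1)^2/2}e^{-n(x^2/2+(k+1)I(x))}.
$$
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{t:main}]
Write the expectations of Proposition \ref{p:KR} as integrals against $f_{n,k}$. The integrands are log-concave. By (A), it is enough in each case to find a pointwise limit after an affine change of variable. For local uniformity, let $v$ run along a convergent sequence.

\emph{First case: $v>E_\star$, or no level.} Let $\theta\in(0,1]$, $y_*=2\sqrt\theta$ and $\omega_*=\sqrt{ry_*^3}=(128n\theta^3)^{1/4}$. Put $y=y_*+s\sqrt{2/(ry_*)}$. For fixed $s$,
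$$
\theta ry-\frac{ry^3}{12}+\frac{2k-1}3\sqrt{ry^3}=\frac{\omega_*^2}6+\frac{2k-1}3\,\omega_*-\frac{s^2}2+\frac{2k-1}{\sqrt2}\,s+o(1),
$$
and $\frac14ry^2\,dy/ds\sim\sqrt2\,\omega_*/4$. So Lemma \ref{l:in} gives
\begin{equation}\label{e:local}
e^{\theta ry}f_{n,k}(r-y)\frac{dy}{ds}\sim M_{n,k}(\theta)\,e^{\theta/2+\theta^2/4}\;\Phi'\Big(s-\frac{2k-1}{\sqrt2}\Big).
\end{equation}
If $\Lambda=r-y$, then $e^{-\Lambda^2/2}=e^{-n+ry-y^2/2}$. Formula \eqref{e:local} with $\theta=1$ and $y_*=2$ proves \eqref{e:total}. In the same variable $s$, the last factor in \eqref{e:KR} tends to $1$ when $v>E_{\star\star}$, tends to $\Phi(t)$ in case a, and equals $\mathbf 1_{s\le t}$ in case e. These three statements follow.

When $\sigma>0$, the argument of $\Phi$ in \eqref{e:KR} is $-(\eta\sqrt n+\sqrt2\alpha y)$. If $\eta$ has a positive limit and $y$ is bounded, then $\Phi(-z)\sim\Phi'(z)/z$ gives
\begin{equation}\label{e:mills}
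e^{-\Lambda^2/2}\,\Phi\Big(\frac{u+\sqrt2\varrho\Lambda}\sigma\Big)\sim\frac{e^{-n(1+\eta^2/2)}}{\eta\sqrt{2\pi n}}\;e^{\theta ry-(1/2+\alpha^2)y^2},
\end{equation}
with $\theta$ as in \eqref{e:theta}. Together with \eqref{e:local} and $y_*^2=4\theta$, this proves b.

\emph{Second case: the level $E_\star$.} For c, put $y=-s/(\sqrt2n^{1/6})$. The last exponential in \eqref{e:mills} tends to $e^{-ts}$. By (E), the density in the variable $s$ tends to $g_k(s)$, and $e^{-ts}g_k(s)$ is integrable. For f, put $\Lambda=r+s/r$. The integrand in $s$ is then equivalent to $n^{-1/3}g_k(0)e^{-n-s}\mathbf 1_{s\ge0}$.

\emph{Third case: $v<E_\star$.} For d, put $\Lambda=x_*\sqrt n+s$. By Lemma \ref{l:out} and the same equivalent of $\Phi$, the integrand is equivalent to
$$
\frac{\sigma\,\beta_k(x_*)\,n^{-k(k+2)/2}}{|v+\sqrt2\varrho x_*|\sqrt{2\pi n}}\;e^{-n\Psi(x_*)-\Psi''(x_*)s^2/2}.
$$
For g, put $\Lambda=x\sqrt n+s/\sqrt n$. The integrand in $s$ is equivalent to
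$$
\beta_k(x)\,n^{-(k+1)^2/2}e^{-n(x^2/2+(k+1)I(x))}\,e^{-s(x+(k+1)\sqrt{x^2-2})}\,\mathbf 1_{s\ge0}.
$$
Integration in $s$ completes the proof.
\end{proof}

\begin{remark}
Under \eqref{e:vol}, taking logarithms and using \eqref{e:Ad} gives back the main theorem of \cite{AD25}. Formula \eqref{e:ball} is \eqref{e:total} combined with \eqref{e:Ad}. Since
\begin{equation}\label{e:ratio}
\log\frac{M_{n,k+1}(\theta)}{M_{n,k}(\theta)}=\frac23(128\,\theta^3d)^{1/4}+O(\log d),
\end{equation}
the ratio $\mathcal C_{k+1}(u)/\mathcal C_k(u)$ tends to infinity for $v>E_\star$. It tends to zero for $v<E_\star$. When $\lambda_4>3\lambda_2^2$, it tends to one at $v=E_\star$.
\end{remark}

In our notation the critical volumes of \cite{AD25} are $V_c^1=\log R_c$ and $V_c^2=V_c^1+1/(2\alpha^2)$. Between them, all the complexities vanish at the same level $v_c=E_{\star\star}-\sigma\sqrt{2(V-V_c^1)}$. Theorem \ref{t:main} separates the indexes.

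\begin{corollary}\label{c:layers}
Suppose that $\lambda_4>3\lambda_2^2$ and that \eqref{e:vol} holds with $V_c^1<V<V_c^2$. Let $\eta$ and $\theta$ be given by \eqref{e:theta} at $v=v_c$. For fixed $k$ and large $d$, there is a unique level $u_k$ such that $\mathcal C_k(u_k)=1$, and
$$
u_k-u_{k+1}\sim\frac{2\sigma}{3\eta}\,(128\,\theta^3)^{1/4}\,d^{-1/4}>0 .
$$
If moreover $\log(|T_d|/\kappa_d)=Vd+o(\sqrt d)$, then
$$
u_k=v_c\sqrt d-\frac{4\sqrt2\,\sigma\,\theta^{3/2}}{3\eta}+o(1).
$$
\end{corollary}

\begin{proof}[Proof of Corollary \ref{c:layers}]
By \eqref{e:KR}, $\mathcal C_k$ is continuous and strictly increasing. Item b shows that $u_k$ exists and that $u_k/\sqrt n\to v_c$. Let $\mathcal L_k(u)$ be the logarithm of the equivalent in b, so that $\mathcal L_k(u_k)\to0$. When $u/\sqrt n\to v_c$, we have $\mathcal L_k'(u)\sim\eta\sqrt n/\sigma$, and $\mathcal L_{k+1}-\mathcal L_k$ is given by \eqref{e:ratio}. The mean value theorem yields the first statement. It yields the second one too, since under the additional assumption $\mathcal L_k(v_c\sqrt n)\sim\frac{4\sqrt2}3\theta^{3/2}\sqrt n$.
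\end{proof}

\begin{remark}
These results concern means. In the setting of Corollary \ref{c:layers}, Markov's inequality shows that, with probability tending to one, $T_d$ contains no critical point with index $k$ below $u_k-d^{-1/3}$. We make no claim on the typical number of critical points above $u_k$.
\end{remark}

\subsection{Example: the Mat\'ern Gaussian field}

Take the Mat\'ern covariance with unit variance, unit range and smoothness $\nu>2$. Its spectral moments are $\lambda_2=\nu/(\nu-1)$ and $\lambda_4=3\nu^2/((\nu-1)(\nu-2))$ (see \cite{AD25}). Hence
$$
\alpha^2=\nu-2,\qquad\sigma^2=\frac1{\nu-1},\qquad R_c=e\sqrt{\frac{\nu-2}\nu}.
$$
In \cite{AD25} the second regime is illustrated by $\nu=4$ and $V=3/4$. For these values $\eta\simeq0.439$, $\theta\simeq0.378$ and $v_c\simeq-1.887$. On the ball with radius $e^{3/4}$, Corollary \ref{c:layers} shows that, for every fixed $k$,
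$$
\lim_{d\to\infty}\big(u_k-v_c\sqrt d\big)\simeq-0.577\qquad\text{and}\qquad\lim_{d\to\infty}d^{1/4}(u_k-u_{k+1})\simeq1.42 .
$$

\end{document}
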